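# Output Feedback at Critical Growth: The Exact Measurement Noise Threshold and a Bank of High-Gain Observers That Reaches It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much measurement noise output feedback can tolerate for a chain of $n$ integrators with an unconstrained input and a matched uncertainty. For one index $1\le k\le n-1$, the uncertainty is bounded by $a$ times the power $n/k$ of the past peak of the $k$th output derivative, plus positive terms of lower order. The noise has a known bound $\bar\nu$. If $\Gamma^na^k\bar\nu^{n-k}<1$, where $\Gamma$ is a constant of Landau–Kolmogorov type, then a supervised bank of high-gain observers keeps the state bounded from every initial condition. Otherwise no deterministic causal controller does so, even from one known initial state. For $n=2$ the condition is $8a\bar\nu<1$.

Stabilizing linear time-invariant controllers of any fixed order miss the threshold by a fixed factor. Above the threshold, an arbitrarily short memory in the uncertainty defeats every controller if the additive disturbance bound is large enough. For a known memoryless plant with a destabilizing power nonlinearity of critical or higher degree, the tolerable noise is still finite, although we do not find its exact value.

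## I. Introduction

High-gain observers (HGOs) make it possible to implement a state feedback law from one measured output. Without noise, a sufficiently fast observer recovers any compact part of the region of attraction [2], [3]. Noise limits the usable gain [4], and several architectures have been developed to ease this limit. They include switched gains [5], observers with limited gain power [6] and hybrid multi-observers [7].

Esfandiari and Shakarami [1] feed back a weighted sum of the estimates from a bank of HGOs. They prove that the closed loop is bounded when the noise is below some level, and they conjecture that their bank enlarges the region of attraction. As in [5], the noise level is a sufficient condition for one design. Such a result does not say whether a better observer, or a different kind of controller, could tolerate more. This paper addresses that underlying question: what is the largest noise level under which *any* controller can keep the plant bounded?

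Sharp answers exist for related problems. Seeber and Haimovich [8], [9] find the best accuracy of causal exact differentiators when a bound on the highest derivative is given. In a feedback loop no such bound is given, because the estimation error moves the state and the state enlarges the uncertainty. Mazenc, Praly and Dayawansa [10] show that fast growth in an unmeasured derivative can prevent global stabilization by continuous output feedback even without noise. Homogeneous designs handle slower growth, for example $\ddot y=|\dot y|^p\operatorname{sgn}\dot y+u$ with $p<2$ [11]. Exact limits on the capability of feedback are known for discrete-time plants whose state is measured [12], [13]. For linear plants, $L^1$ theory provides duality [14], comparisons of linear and nonlinear controllers [15], and necessary small-gain conditions [16]. We know of no earlier exact noise threshold for the nonlinear plants considered here.

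The contributions are as follows.

- For uncertainties with memory and with critical growth in one derivative, a necessary and sufficient condition on the noise is obtained in every dimension. The same condition governs boundedness from one initial state, semiglobal boundedness and global boundedness (Theorem 1).
- A bank of HGOs with distinct gains works at every noise level below the threshold. No fixed order suffices for stabilizing linear time-invariant controllers (Theorem 2). In particular, linear feedback from a suitable bank tolerates strictly more noise than linear feedback from any single conventional HGO.
- The threshold persists for uncertainties with an arbitrarily short memory, provided that the additive disturbance bound is large (Theorem 3).
- For a known plant with a destabilizing power nonlinearity of critical or higher degree, sufficiently large noise defeats every controller in finite time (Theorem 4).

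Section II formulates the problem. Section III introduces the observer bank and the extremal problem behind it. Section IV proves the main results. Section V applies them to the two models of [1], and Section VI concludes.

## II. System Description and Problem Formulation

We study the system

$$\dot x=Ax+B(u+d),\qquad y=Cx+\nu, \tag{1}$$

where $(A,B,C)$ is the chain of $n\ge2$ integrators. Thus $x_{j+1}=x_1^{(j)}$, $x_1^{(n)}=u+d$ and $y=x_1+\nu$. The uncertainty $d$ and the noise $\nu$ are measurable, and the input is not constrained. We write $|\cdot|$ for the maximum norm of a vector, $\|\cdot\|$ for the supremum norm, $\|\cdot\|_1$ for the $L^1$ norm, $\mathbf e_j$ for the unit vectors and $D$ for differentiation.

The data of the problem are an index $1\le k\le n-1$, numbers $a\ge0$ and $\bar\nu>0$, and a continuous function $\psi:[0,\infty)^n\to(0,\infty)$. This function is nondecreasing in each argument, and for every fixed $r_1$,

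$$\psi(r_1,s,s^2,\dots,s^{n-1})=o(s^n)\qquad(s\to\infty). \tag{2}$$

**Definition 1.** Let $R>0$ and $r_j(t)=\max\{R,\max_{0\le s\le t}|x_j(s)|\}$. A solution of (1) is *$R$-admissible* if $|x(0)|\le R$ and, on its interval of definition,

$$|\nu(t)|\le\bar\nu,\qquad |d(t)|\le a\,r_{k+1}(t)^{n/k}+\psi(r(t)). \tag{3}$$

Condition (3) covers unknown nonlinearities, unknown delays and input-to-state stable zero dynamics [17] that obey the stated gain. The function $\psi$ may grow arbitrarily in $r_1$, and like $o(r_{j+1}^{n/j})$ in each other variable. The exponent $n/k$ is called critical because $x_1^{(n)}$ and $|x_1^{(k)}|^{n/k}$ scale alike under a change of time unit.

A *controller* is any deterministic causal rule that produces a locally integrable $u$ from $y$. It may be nonlinear, time-varying, hybrid or infinite-dimensional. We assume only that it is well posed: for given $x(0)$, locally bounded $d$ and $|\nu|\le\bar\nu$, all solutions of the loop are restrictions of one maximal solution.

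**Definition 2.** A controller *confines* a family of solutions if $x$ is bounded along each of them, and none of them is a maximal solution that ends in finite time.

The lower bounds for general controllers rest on indistinguishable solutions.

*Fact 1:* Let $(x,u,d,\nu)$ solve the loop on $[0,T]$ and let $h\in W^{n,\infty}(0,T)$. Replacing $x_1,d,\nu$ by $x_1+h,\ d+h^{(n)},\ \nu-h$ gives another solution with the same $y$ and $u$.

We also use the Landau–Kolmogorov inequality [18], [19]. If $h$ and $h^{(n)}$ are bounded on a half-line, then

$$\|h^{(j)}\|\le K_{n,j}\|h\|^{1-j/n}\|h^{(n)}\|^{j/n},\qquad 0<j<n. \tag{4}$$

Here $K_{n,j}$ denotes the best constant, and $K_{2,1}=2$. On the whole line, (4) holds with the constant $\pi/2$.

The constant that governs feedback allows a free bias in the highest derivative:

$$\Gamma=\sup\big\{h^{(k)}(0):\ h\in W^{n,\infty}(-\infty,0),\ c\in\mathbb R,\ \|h\|\le1,\ \|h^{(n)}+c\|\le1\big\}. \tag{5}$$

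Inequalities with asymmetric bounds of this kind are studied in [20]. We shall prove that the admissible solutions can be confined exactly when

$$\Gamma^n a^k\bar\nu^{\,n-k}<1. \tag{6}$$

## III. Observation Structure

This section identifies $\Gamma$ with the least gain of a class of error kernels, and then realizes nearly optimal kernels by a bank of observers.

### A. The Extremal Problem

**Lemma 1.** (a) We have $\max\{K_{n,k},2^{2-k/n}\}\le\Gamma\le2^{k/n}K_{n,k}$. In particular, $\Gamma=2\sqrt2$ for $n=2$.

(b) Let $0<\Gamma'<\Gamma$. There is $T>0$ such that, for every $M>0$, some $c\in[-M,M]$ and some $h\in W^{n,\infty}(-\infty,0)$ satisfy

$$|h|\le\bar\nu,\qquad |h^{(n)}+c|\le M,\qquad h^{(k)}(0)=\Gamma'\bar\nu^{1-k/n}M^{k/n},$$

and $h(t)=0$ for $t\le-T(\bar\nu/M)^{1/n}$. We call $h$ a *pulse* with bias $c$.

*Proof:* (a) Taking $c=0$ gives $\Gamma\ge K_{n,k}$. Every feasible pair in (5) has $|c|\le1$. Otherwise $h^{(n)}$ would keep one sign and stay away from zero, and $h$ would be unbounded. Hence $\|h^{(n)}\|\le2$, and (4) gives the upper bound.

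The function $h(t)=-1+2(1+t/(n!)^{1/n})_+^n$ is feasible with $c=-1$. With $m=n-k$, it gives $\Gamma\ge2(n!)^{m/n}/m!$. The arithmetic-geometric mean inequality gives $n/2\ge((n-1)!)^{1/(n-1)}$, so

$$(n!/2)^{1/n}\ge((n-1)!)^{1/(n-1)}\ge(m!)^{1/m}.$$

Therefore $\Gamma\ge2^{1+m/n}=2^{2-k/n}$.

(b) Take a feasible pair $(g,c_0)$ with $g^{(k)}(0)>\Gamma'$, and put $\theta=\Gamma'/g^{(k)}(0)<1$. Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ near $0$ and to $0$ on $(-\infty,-1]$. For $h_0(t)=\theta\chi(t/T)g(t)$,

$$h_0^{(n)}+\theta c_0=\theta\big[\chi\,(g^{(n)}+c_0)+(1-\chi)c_0\big]+O(1/T).$$

This has modulus at most $1$ for large $T$. Now set $h(t)=\bar\nu h_0((M/\bar\nu)^{1/n}t)$ and $c=M\theta c_0$. ∎

Let $\mathcal A$ be the set of kernels $E\in W^{n,1}(0,\infty)$ with

$$E^{(j)}(0)=\delta_{j,n-k-1}\quad(0\le j\le n-1),\qquad \int_0^\infty E\,dt=0,$$

and put $J(E)=\|E\|_1+\|E^{(n)}\|_1$. The next lemma uses the duality familiar from [14] and from Stechkin's problem [21]. The zero-integral constraint is dual to the bias in (5).

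**Lemma 2.** The supremum in (5) is attained, and $\inf_{\mathcal A}J=\Gamma$. The infimum is unchanged if $E$ is restricted to finite sums $\sum_{j\ge1}\alpha_je^{-jt}$.

*Proof:* For $E\in\mathcal A$, $h\in W^{n,\infty}(-\infty,0)$ and $c\in\mathbb R$, integration by parts gives

$$h^{(k)}(0)=\int_0^\infty E(t)\big(h^{(n)}(-t)+c\big)dt-\int_0^\infty E^{(n)}(t)h(-t)\,dt. \tag{7}$$

Hence $\Gamma\le J_*:=\inf_{\mathcal A}J$.

The number $J_*$ is the distance in $L^1\times L^1$ from the origin to the affine set $\{(E,-E^{(n)}):E\in\mathcal A\}$. By the Hahn–Banach theorem, there are $g,h\in L^\infty(-\infty,0)$ of norm at most $1$ such that

$$\int_0^\infty\big[E(t)g(-t)-E^{(n)}(t)h(-t)\big]dt=J_*\qquad(E\in\mathcal A).$$

Any test function on $(0,\infty)$ with zero integral can be added to $E$. It follows that the distribution $g-h^{(n)}$ is a constant $c$. Thus $(h,c)$ is feasible, and (7) gives $h^{(k)}(0)=J_*$.

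The operator $(1-D)^n$ is an isomorphism from $W^{n,1}(0,\infty)$ onto $L^1(0,\infty)$, and it maps $e^{-jt}$ to $(1+j)^ne^{-jt}$. These exponentials span a dense subspace of $L^1$, by the substitution $s=e^{-t}$ and the Weierstrass theorem. They therefore span a dense subspace of $W^{n,1}$. A dense subspace meets a closed affine set of finite codimension in a dense subset of it, which proves the last claim. ∎

### B. Multiple High-Gain Observers

Consider the bank

$$\dot{\hat x}^i=A\hat x^i+Bu+H_i(y-C\hat x^i),\qquad \hat x=\sum_{i=1}^N\beta_i\hat x^i,\qquad \sum_{i=1}^N\beta_i=1, \tag{8}$$

where $A-H_iC$ has the eigenvalues $-1,\dots,-(n-1)$ and $-(n-1+i)$. The high-gain parameter is introduced by scaling in Section IV.

The error $e^i=x-\hat x^i$ obeys $\dot e^i=(A-H_iC)e^i+Bd-H_i\nu$. Let $E_i(t)=\mathbf e_{k+1}^Te^{(A-H_iC)t}B$. We have

$$(A-H_iC)^jB=A^jB\quad(j<n),\qquad (A-H_iC)^nB=-H_i.$$

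Hence $E_i$ has the initial derivatives required in $\mathcal A$. Moreover, the impulse responses from $d$ and $\nu$ to component $k+1$ of $e=x-\hat x$ are $E=\sum\beta_iE_i$ and $E^{(n)}$.

**Lemma 3.** For every $\Gamma'>\Gamma$ there is a bank (8) with $E\in\mathcal A$ and $J(E)<\Gamma'$.

*Proof:* By Lemma 2, choose $E=\sum_{j=1}^{n-1+N}\alpha_je^{-jt}\in\mathcal A$ with $N\ge1$ and $J(E)<\Gamma'$. Let $\Pi=(D+1)\cdots(D+n-1)$, and let $\pi_0>0$ be its coefficient of $D^{n-k-1}$. Then

$$\Pi E_i=\pi_0e^{-(n-1+i)t},\qquad (\Pi E)(0)=\pi_0.$$

So $\Pi E=\sum\beta_i\Pi E_i$ for some real $\beta_i$, and evaluation at $0$ gives $\sum\beta_i=1$. The function $E-\sum\beta_iE_i$ solves $\Pi z=0$ with zero initial data, and hence vanishes. ∎

*Remark 1:* The observers in [1] share one gain and differ in their initial states. Their differences decay exponentially, so with bounded weights the combination eventually acts as a single observer. In (8) the gains differ, and the weights are constant and may be negative.

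## IV. Robustness Analysis in Feedback Control

### A. Linear Feedback From the Bank

For $\lambda\ge1$, let $\Lambda=\operatorname{diag}(1,\lambda,\dots,\lambda^{n-1})$. The following controller applies the bank to the error from the reference $\rho(t)=y(0)e^{-t}$:

$$\begin{aligned}
\dot{\hat x}^i&=A\hat x^i+Bv+\lambda\Lambda H_i(y-\rho-C\hat x^i),\qquad \hat x^i(0)=0,\\
v&=-\lambda^nF\Lambda^{-1}\sum_i\beta_i\hat x^i,\qquad u=\rho^{(n)}+v.
\end{aligned}\tag{9}$$

**Lemma 4.** Let $\Gamma'>\Gamma$. There are a bank, a row vector $F$ and a constant $\kappa$, depending only on $n,k,\Gamma'$, with the following property. For every $R$ and all sufficiently large $\lambda$, if $|x(0)|\le R$, and $|\nu|\le\bar\nu$ and $|d|\le\bar\nu\lambda^n$ on $[0,T]$, then on $[0,T]$

$$\begin{gathered}
|x_1-\rho|\le\kappa\bar\nu,\qquad |x_{j+1}|\le\kappa\bar\nu\lambda^j\quad(1\le j<n),\\
|u|\le\kappa\bar\nu\lambda^n,\qquad |x_{k+1}|\le\Gamma'\bar\nu\lambda^k .
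\end{gathered}\tag{10}$$

*Proof:* Take the bank of Lemma 3, and first close the loop (1), (8) with $u=-F\hat x$. Choose $F=(f_0,\dots,f_{n-1})$ from

$$p(s)=(s+\delta)^k(s+1/\delta)^{n-k}=s^n+\sum_{j<n}f_js^j,\qquad \delta>0.$$

Then $p(D)x_1=d+Fe$. The loop is triangular in the coordinates $(x,e^1,\dots,e^N)$, and is exponentially stable. With zero initial state,

$$x_{k+1}=\mathcal T_\delta\big(\delta^{n-k}d+\delta^{n-k}Fe\big),\qquad \mathcal T_\delta(s)=\Big(\frac s{s+\delta}\Big)^k\frac1{(1+\delta s)^{n-k}}.$$

The impulse response of $\mathcal T_\delta$ has $L^1$ norm at most $2^k$. Also $\delta^{n-k}F\to\mathbf e_{k+1}^T$ as $\delta\to0$, because $\delta^{n-k}p(s)\to s^k$.

If $g\in L^1$ has zero integral, then $\mathcal T_\delta g\to g$ in $L^1$. Indeed, $\delta e^{-\delta t}*g\to0$ for such $g$, and $\delta^{-1}e^{-t/\delta}$ is an approximate identity. This applies to $E$. It also applies to $E^{(n)}$, whose integral is $-E^{(n-1)}(0)=0$. So the impulse responses from $d$ and $\nu$ to $x_{k+1}$ converge in $L^1$ to $E$ and $E^{(n)}$. Fix $\delta$ so that the sum $\Gamma''$ of their norms is less than $\Gamma'$.

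Now consider (9). Use the time $\lambda t$ and the variables

$$\xi=\bar\nu^{-1}\Lambda^{-1}\big(x-(\rho,\dot\rho,\dots,\rho^{(n-1)})^T\big),\qquad \bar\nu^{-1}\Lambda^{-1}\hat x^i.$$

They obey the loop just studied, with both inputs bounded by $1$. Initially the observer states vanish and $\xi(0)=-\nu_0\mathbf e_1+O(1/\lambda)$, where $\nu_0=\nu(0)/\bar\nu$.

Apart from the $O(1/\lambda)$ term, this state is the equilibrium for $d=0$ and the constant noise $\nu_0$. Extend the inputs to negative times by these values. The solution is then the whole-line response to inputs bounded by $1$, plus a free response that is uniformly $O(1/\lambda)$. Hence all scaled states are bounded by a fixed constant, and $|\xi_{k+1}|\le\Gamma''+O(1/\lambda)$. Since $|\rho^{(j)}|\le R+\bar\nu$, the bounds (10) follow. ∎

### B. Growth That the Measurement Does Not Reveal

A global controller must notice when its gain is too small. The danger is an oscillation whose frequency diverges while its amplitude stays comparable to the noise. This is a noisy form of the obstruction in [10], and the next two lemmas exclude it under (6).

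The half-line constant in (4) is in general too large for this purpose, so we prove a weighted inequality. Its comparison step follows Cavaretta's proof [22] of Kolmogorov's theorem. Comparison theorems for differential operators also appear in [23].

**Lemma 5.** Let $\mu\ge0$ and $M_0,M_n>0$. Suppose that $|h|\le M_0$ and $|h^{(n)}(s)|\le M_n(1-\mu s)^{-n}$ on $\{s\in\mathbb R:\mu s<1\}$. Then

$$|h^{(k)}(0)|\le2M_0^{1-k/n}M_n^{k/n}.$$

*Proof:* The case $\mu=0$ is (4) on the whole line. Let $\mu>0$ and normalize $M_0=1$. Put

$$f(\tau)=h\big((1-e^\tau)/\mu\big),\qquad P_j=D(D-1)\cdots(D-j+1),\qquad M=M_n\mu^{-n}.$$

Then $P_jf=(-\mu)^{-j}(1-\mu s)^jh^{(j)}(s)$. Hence $\|f\|\le1$ and $\|P_nf\|\le M$ on $\mathbb R$. By interpolation on unit intervals, $f\in W^{n,\infty}(\mathbb R)$. It suffices to prove $\|P_kf\|\le2M^{k/n}$.

*Step 1: small $M$.* Write $P_n=QP_k$ and $q=|Q(0)|=k(k+1)\cdots(n-1)$. For bounded $g$ and $j\ge1$ we have $\|g\|\le\|(D-j)g\|/j$. Thus $\|P_kf\|\le M/q$, which settles the case $M\le q^{n/(n-k)}$.

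In the remaining case, define $\omega>0$ by $|P_n(\mathrm i\omega)|=M$. The arithmetic-geometric mean inequality and the bound $\sum_{j\ge k}j^{-2}\le2/k$ give

$$|P_k(\mathrm ik/2)|\le(7k^2/12)^{k/2},\qquad |Q(\mathrm ik/2)|\le qe^{k/4}.$$

Since $7\sqrt e<12$, we get $|P_n(\mathrm ik/2)|\le k^kq\le q^{n/(n-k)}<M$. Hence $\omega>k/2$.

*Step 2: a comparison function.* Let $S$ solve $P_nS=M\operatorname{sgn}\sin\omega\tau$ with $S(\tau+\pi/\omega)=-S(\tau)$. Its first harmonic has amplitude $4/\pi$, so $\|S\|\ge1$. Because $\omega>k/2$, the factor $D-k$ of $Q$ gives $|Q(\mathrm im\omega)|\ge m|Q(\mathrm i\omega)|/\sqrt5$ for $m\ge1$. Therefore

$$\|P_kS\|\le\frac4\pi\sum_{m\text{ odd}}\frac{M}{m|Q(\mathrm im\omega)|}\le\frac4\pi\Big[1+\sqrt5\Big(\frac{\pi^2}8-1\Big)\Big]|P_k(\mathrm i\omega)|\le2M^{k/n}.$$

The numerical factor is less than $1.94$. The last step also uses $|P_k(\mathrm i\omega)|\le|P_n(\mathrm i\omega)|^{k/n}$, which holds because $|\mathrm i\omega-j|$ increases with $j$.

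*Step 3: $\|P_kf\|\le\|P_kS\|$.* Multiply $f$ by a constant $\theta<1$ and by a slowly varying cutoff, and extend the product periodically. Since the cutoff can be widened and $\theta$ can tend to $1$, it is enough to treat functions with some period $2\ell\pi/\omega$, $\ell\in\mathbb N$, and with $\|f\|<1$ and $\|P_nf\|<M$. We show by induction that all such functions satisfy

$$\|P_jf\|<\|P_jS\|,\qquad 0\le j\le n-1. \tag{11}$$

The case $j=0$ follows from $\|S\|\ge1$. In the inductive step the weak inequality suffices, because $f$ can be multiplied by a number slightly larger than $1$.

Suppose, after a change of sign if needed, that $P_jf(\tau_1)>\|P_jS\|$. Put $g=P_{j-1}(S-f)$. By the induction hypothesis, $S$ can be translated so that $g(\tau_1)=0$ and $\tau_1$ lies between a global minimum point of $P_{j-1}S$ and the maximum point half a period later. The signs of $g$ alternate at $2\ell$ such extremal points per period. In addition,

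$$g'(\tau_1)=P_j(S-f)(\tau_1)<0.$$

So $g$ changes sign at least three times in this half period, and at least $2\ell+2$ times per period.

By Rolle's theorem, no factor $D-m=e^{m\tau}De^{-m\tau}$ reduces the number of sign changes of a periodic function. But $P_n(S-f)$ has the sign of $P_nS$, which changes only $2\ell$ times. This contradiction proves (11). ∎

**Lemma 6.** Assume (6). For all $R,L>0$ there is $G(R,L)\ge R$, independent of $T$, with the following property. Let a solution of (1), with any input, be $R$-admissible on $[0,T]$ and satisfy there

$$|u|\le L,\qquad |y|\le L,\qquad |y(t)-y(s)|\le2\bar\nu+L|t-s|.$$

Then $|x|\le G(R,L)$ on $[0,T]$.

*Proof:* Fix $a'>a$ that still satisfies (6). The constants $\kappa_j$ below do not depend on the solution or on $T$.

*Step 1: a Lipschitz time scale.* The nondecreasing function $M(t)=L+ar_{k+1}^{n/k}+\psi(r)$ bounds $|x_1^{(n)}|$, and $|x_1|\le L+\bar\nu$. Extend $x_1$ to negative times by its Taylor polynomial of degree $n-1$ at $0$, multiplied by a fixed cutoff. Then (4) on $(-\infty,t]$ gives

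$$r_{j+1}(t)\le\kappa_1M(t)^{j/n},\qquad 0\le j<n.$$

By (2), $\psi(r)=o(M)$ as $M\to\infty$. Absorbing this term gives

$$|x_1^{(n)}(t)|\le M(t)\le a'\sigma(t)^{-n}+\kappa_2,\qquad \sigma:=r_{k+1}^{-1/k}. \tag{12}$$

The function $\sigma$ is nonincreasing, with $\sigma(0)=R^{-1/k}$. The last two displays give $\dot r_{k+1}\le|x_1^{(k+1)}|\le\kappa_3\sigma^{-k-1}$ almost everywhere. Hence $\sigma$ is Lipschitz with constant $\kappa_3$. They also show that the lemma follows from a positive lower bound on $\sigma(T)$.

*Step 2: choice of a point.* Suppose that $\sigma(T)\to0$ along a sequence of solutions, indexed by $\ell$. For $2\sigma(T)\le\varepsilon\le\sigma(0)$, define

$$m(\varepsilon)=\min\Big\{\frac{\sigma(t)}{T-t}:\ 0\le t<T,\ \sigma(t)\le\varepsilon\Big\}.$$

This function is nonincreasing. Evaluating the ratio where $\sigma(t)=\varepsilon$ gives $0<m\le2\kappa_3$. So $m$ increases by at most $2\kappa_3$ along a chain $\varepsilon,\varepsilon^2,\varepsilon^4,\dots$, while such chains become arbitrarily long as $\ell\to\infty$. We can therefore choose $\varepsilon_\ell\to0$ with $\varepsilon_\ell^2\ge2\sigma(T)$ and $m(\varepsilon_\ell^2)-m(\varepsilon_\ell)\to0$. Along a subsequence, both terms converge to some $\mu\ge0$.

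Let $t_\ell$ attain $\mu_\ell=m(\varepsilon_\ell^2)$, and put $\sigma_\ell=\sigma(t_\ell)\le\varepsilon_\ell^2$. The Lipschitz bound keeps $t_\ell$ away from $0$, so $t_\ell/\sigma_\ell\to\infty$. Moreover, $|x_{k+1}(t_\ell)|=r_{k+1}(t_\ell)$. Otherwise $\sigma$ would be constant just before $t_\ell$, and the ratio would be smaller there.

Write $t=t_\ell+\sigma_\ell s$, so that $T-t=\sigma_\ell(1-\mu_\ell s)/\mu_\ell$. For $0\le s<1/\mu_\ell$, minimality gives $\sigma(t)/\sigma_\ell\ge1-\mu_\ell s$. For $s<0$ in a fixed bounded set and large $\ell$, we have $\sigma(t)\le\sigma_\ell(1+\kappa_3|s|)\le\varepsilon_\ell$. Hence

$$\frac{\sigma(t)}{\sigma_\ell}\ge\max\Big\{1,\ \frac{m(\varepsilon_\ell)}{\mu_\ell}(1-\mu_\ell s)\Big\}.$$

Use the first entry if $\mu=0$ and the second if $\mu>0$. In both cases, $\sigma(t)/\sigma_\ell\ge1-\mu s-o(1)$ locally uniformly on $\{\mu s<1\}$.

*Step 3: passage to the limit.* The functions $h_\ell(s)=x_1(t_\ell+\sigma_\ell s)$ are uniformly bounded and satisfy

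$$|h_\ell^{(k)}(0)|=1,\qquad |h_\ell(s)-h_\ell(s')|\le4\bar\nu+L\sigma_\ell|s-s'|.$$

By (12) and Step 2, a subsequence converges locally in $C^{n-1}$ to a function $h$ with $|h^{(n)}|\le a'(1-\mu s)^{-n}$. After subtracting a constant, $|h|\le2\bar\nu$. Lemmas 5 and 1(a) now give the contradiction

$$1\le2(2\bar\nu)^{1-k/n}(a')^{k/n}\le\Gamma\bar\nu^{1-k/n}(a')^{k/n}<1.\qquad∎$$

An $R$-admissible solution is also admissible for every larger radius. We may therefore take $G$ nondecreasing in $R$.

### C. The Exact Threshold

**Theorem 1.** For the system (1)–(3), the following statements are equivalent.

(i) $\Gamma^na^k\bar\nu^{n-k}<1$.

(ii) For some $R>0$ and some $|x^0|\le R$, a controller confines the $R$-admissible solutions that start at $x^0$.

(iii) For every $R>0$, a linear controller (9) confines all $R$-admissible solutions.

(iv) One controller, obtained by restarting (9) with new values of $\lambda$, confines the $R$-admissible solutions for every $R>0$.

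The controllers in (iii) and (iv) can be chosen so that $x$, $u$ and the observer states are bounded uniformly over the $R$-admissible solutions, and

$$\limsup_{t\to\infty}|x_1(t)|\le(\kappa+2)\bar\nu,$$

with $\kappa$ independent of $R$ and $\psi$. In (iv) there are fewer than $\lceil R\rceil$ restarts.

*Proof:* Each of (iii) and (iv) implies (ii).

*(i) implies (iii).* Choose $\Gamma'>\Gamma$ with $\theta:=a(\Gamma')^{n/k}\bar\nu^{(n-k)/k}<1$, and apply Lemma 4. Let $\lambda$ be so large that the bounds on $x_2,\dots,x_n$ in (10) exceed $R$. As long as $|d|\le\bar\nu\lambda^n$, the bound on $d$ in (3) is at most

$$\theta\bar\nu\lambda^n+\psi\big(R+(\kappa+1)\bar\nu,\ \kappa\bar\nu\lambda,\dots,\kappa\bar\nu\lambda^{n-1}\big).$$

By (2), this is less than $\bar\nu\lambda^n$ for some large $\lambda=\lambda(R)$. The bound in (3) is continuous in time and starts below $\bar\nu\lambda^n$, so it never reaches that value. Thus (10) holds at all times. The observers are stable filters of bounded signals, so they are bounded too.

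*(i) implies (iv).* We switch through a prearranged list of controllers, as in [24]. Stage $i$ begins at time $t_i$, with $t_1=0$. It restarts (9) at $t_i$ with $\lambda=\lambda(R_i)$, where the radii $R_i$ are specified below. Put

$$L_i=R_i+(\kappa+2)\bar\nu+\kappa\bar\nu\lambda(R_i)^n.$$

Let $t_{i+1}$ be the infimum of the times $t\ge t_i$ at which one of the following tests fails:

$$\begin{gathered}
|u(t)|\le L_i,\qquad |y(t)|\le(\kappa+1)\bar\nu+(R_i+\bar\nu)e^{-(t-t_i)},\\
|y(t)-y(s)|\le2\bar\nu+L_i(t-s)\quad\text{for all }s\in[t_i,t].
\end{gathered}\tag{13}$$

A stage may be empty. With $G_i=G(\cdot,L_i)$, define recursively

$$R_1=1,\qquad R_i=G_{i-1}\circ\cdots\circ G_1(i).$$

Consider an $R$-admissible solution. If $|r(t_i)|\le R'$, then its restriction to $t\ge t_i$ is $R'$-admissible. Lemma 6 then gives $|r|\le G_i(R')$ throughout stage $i$, and at its end by continuity. By induction,

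$$|r(t_i)|\le G_{i-1}\circ\cdots\circ G_1(R).$$

If stage $i=\lceil R\rceil$ is reached, then $|r(t_i)|\le R_i$. By the previous part, (10) holds from then on, and it implies (13). So no later stage is reached.

Lemma 6 bounds $x$ in each of these finitely many stages. The tests bound $u$ and $y$, and hence the observer states. In the last stage, (13) gives the asymptotic bound on $x_1$.

*(ii) implies (i).* Suppose that (ii) holds and (i) fails, so that $a>0$. Put $b=\psi(R,\dots,R)>0$. Take an admissible solution from $x^0$ on $[0,t_0]$, and set

$$w=r_{k+1}(t_0),\qquad M=aw^{n/k}+b.$$

Every continuation with $|d|\le M$ and $|\nu|\le\bar\nu$ is admissible. Define $w'$ by $a(w')^{n/k}=aw^{n/k}+b/2$. Since (i) fails,

$$\Gamma\bar\nu^{1-k/n}M^{k/n}\ge(M/a)^{k/n}>w'.$$

Lemma 1(b) provides a pulse $h$, with bias $c$ and some duration $T$, such that $h^{(k)}(0)=w'+\eta$ and $\eta>0$.

Continue the solution with $d=c$ and $\nu=0$. By (ii), the continuation exists for all time and $x_1$ is bounded. Hence $x_{k+1}(t_1)\ge-\eta$ at some time $t_1>t_0+T+1$. Otherwise $x_1^{(k)}<-\eta$ from some time on, and $x_1\to-\infty$.

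Now add $h(\cdot-t_1)$ as in Fact 1. The new solution is admissible on $[0,t_1]$, agrees with the old one on $[0,t_0]$, and has $x_{k+1}(t_1)\ge w'$. Thus $ar_{k+1}^{n/k}$ has increased by at least $b/2$. Repeating this step produces an unbounded admissible solution, which contradicts (ii). ∎

*Remark 2:* If all growth is subcritical, then $a=0$ and every noise level can be tolerated. If the uncertainty bound is $\phi(r_{k+1})$ with $\phi(w)/w^{n/k}\to\infty$, then for any $a$ it exceeds $ar_{k+1}^{n/k}+1$ once $R$ is large. In that case no positive noise level permits semiglobal boundedness.

### D. Further Limitations

The next result shows that the size of a linear design must grow as the noise approaches the threshold.

**Theorem 2.** For every $m$ there is $\Gamma_m>\Gamma$, depending only on $n,k,m$, with the following property. Suppose that $\Gamma_m^na^k\bar\nu^{n-k}\ge1$. Then no proper, internally stabilizing, linear time-invariant controller of order at most $m$ satisfies statement (ii) of Theorem 1.

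*Proof:* Let $\mathcal A_m$ consist of the kernels in $\mathcal A$ that solve a nontrivial homogeneous linear differential equation with constant coefficients and order at most $n+m$. We claim that $J\ge\Gamma_m$ on $\mathcal A_m$ for some $\Gamma_m>\Gamma$.

Otherwise there are $E_\ell\in\mathcal A_m$ with $J(E_\ell)\to\Gamma$. They are bounded in $W^{n,1}$. So a subsequence converges in $C^{n-2}$, on compact subsets of $[0,\infty)$, to some $E\in L^1$ with $E^{(n-k-1)}(0)=1$. Normalize the coefficient vectors of the equations to unit length and pass to the limit. Then $E$ solves a nontrivial equation of the same kind, and is analytic.

Let $h$ attain (5). By (7),

$$\int_0^\infty|E_\ell^{(n)}(t)|\,(1-|h(-t)|)\,dt\le J(E_\ell)-\Gamma\to0.$$

Since $h$ is continuous and not constant, $|h|<1$ on some interval. Hence $E^{(n)}$ vanishes on an interval, and $E$ is an integrable polynomial. So $E=0$, a contradiction.

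Now let $u=-W(s)y$ be a controller as in the statement. The transfer function from $d$ to $x_{k+1}$ is $\hat E=s^k/(s^n+W)$. It vanishes at $0$ and equals $s^{k-n}+O(s^{-n-1})$ at infinity. So its impulse response $E$ lies in $\mathcal A_m$. The transfer function from $\nu$ is $s^n\hat E-s^k$, which is the transform of $E^{(n)}$.

The kernel $\lambda^{n-k-1}E(t/\lambda)$ also lies in $\mathcal A_m$. Taking $\lambda=(M/\bar\nu)^{1/n}$ gives

$$M\|E\|_1+\bar\nu\|E^{(n)}\|_1\ge\Gamma_m\bar\nu^{1-k/n}M^{k/n}.$$

From any state, inputs $|d|\le M$ and $|\nu|\le\bar\nu$ that match the signs of the kernels over a long interval bring $x_{k+1}$ arbitrarily close to the left side. The iteration at the end of the proof of Theorem 1 now gives an unbounded admissible solution. ∎

The bound (3) allows the uncertainty to remember the entire past. The threshold does not depend on this feature when the additive disturbance may be large.

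**Theorem 3.** Let $\Gamma^na^k\bar\nu^{n-k}>1$ and $\tau>0$. If $b$ is sufficiently large, then, whatever the initial state, no controller confines the solutions with $|\nu|\le\bar\nu$ and

$$|d(t)|\le b+a\max_{(t-\tau)_+\le s\le t}|x_{k+1}(s)|^{n/k}. \tag{14}$$

*Proof:* Choose $\Gamma'<\Gamma$ and $\eta\in(0,1)$ with $\Gamma'\bar\nu^{1-k/n}a^{k/n}=1+2\eta$. Put $w_0=(b/a)^{k/n}$. For each $w\ge w_0$, Lemma 1(b) with $M=aw^{n/k}$ gives a pulse with $h^{(k)}(0)=(1+2\eta)w$ and duration at most $T_*=T(\bar\nu/b)^{1/n}$. Take $b$ so large that

$$4T_*(1+1/\eta)-\eta(\tau-2T_*)\le-\eta\tau/2. \tag{15}$$

Suppose that a controller confines these solutions. We construct one of them in rounds. A round that starts at $t_0$ has the *level* $w=\max\{w_0,|x_{k+1}(t_0)|\}$. By (14), any $|d|\le aw^{n/k}$ is allowed on $[t_0,t_0+\tau]$.

Continue with $\nu=0$ and with $d$ equal to the bias of the pulse for level $w$. If $x_{k+1}\ge-\eta w$ somewhere in $[t_0+T_*,t_0+\tau]$, add the pulse so that it ends at the first such time. End the round as soon as $|x_{k+1}|=(1+\eta)w$, and call it a *rise*. A pulse always causes a rise. If no rise occurs, end the round at $t_0+\tau$, and call it a *drift*.

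During any round, $x_{k+1}<-\eta w$ except on a set of length at most $2T_*$, where $|x_{k+1}|\le2w$. So a rise multiplies the level by $1+\eta$ and increases $x_k$ by at most $4T_*w$. In a drift, the increment of $x_k$ is at most $4T_*w-\eta w(\tau-2T_*)$.

The levels of the consecutive rises just before a drift of level $w$ sum to at most $w/\eta$. By (15), these rises and the drift together decrease $x_k$ by at least $\eta\tau w_0/2$. If there are infinitely many drifts, then $x_k$ is unbounded. Otherwise the levels tend to infinity, and $x_{k+1}$ is unbounded. ∎

Finally, noise remains an obstruction when there is no model uncertainty at all. The proof repeatedly subdivides a set of indistinguishable states, in the spirit of data-rate arguments [25].

**Theorem 4.** Let $d=a|x_{k+1}|^{p-1}x_{k+1}$, with known $a>0$ and $p\ge n/k$. Put $m=n-k$, and suppose that

$$a^k\bar\nu^{m}R^{pk-n}\ge\big(4(k+1)(2k)^k\big)^m\big(2^{p-1}m!\big)^k. \tag{16}$$

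For every controller that is well posed with this plant, there are $|x(0)|\le R$ and $|\nu|\le\bar\nu$ for which the maximal solution ends in finite time.

*Proof:* Suppose that all these solutions exist for all time. Define

$$\zeta=\Big(\frac{2^{p-1}m!}{aR^{p-n/k}}\Big)^{k/m},\qquad \Delta=2(2k)^k\zeta,\qquad S(w)=2k(\zeta/w)^{1/k}.$$

Then (16) says that $2(k+1)\Delta\le\bar\nu$.

*Step 1: separation of two solutions.* For a common input, let $x^\xi$ be the solution from $\xi\mathbf e_{k+1}$. The plant is cooperative, so $z=x^{\xi'}-x^\xi$ has nonnegative components when $\xi<\xi'$. Whatever the input, $\dot z_n\ge2^{1-p}az_{k+1}^p$.

Suppose that $z_{k+1}(t_0)=w\ge R$. By Taylor's formula, $z_{k+1}$ reaches $2w$ within the time $(\zeta/w)^{1/k}$, which is at most $S(w)-S(2w)$. Put

$$V_w(z)=\sum_{j=0}^{k-1}z_{j+1}\frac{S(w)^j}{j!},\qquad U(t)=\sum_{j=0}^{k-1}z_{j+1}(t)\frac{(S(w)-t+t_0)^j}{j!}.$$

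Then $U(t_0)=V_w(z(t_0))$ and $\dot U=z_{k+1}(S(w)-t+t_0)^{k-1}/(k-1)!$. During the doubling, $U$ increases by at most $2wS(w)^k=\Delta$. It dominates $z_1$ throughout, and it dominates $V_{2w}(z)$ at the end.

*Step 2: subdivision.* We construct times $t_i$ and nested intervals $I_i=[\xi_i,\xi_i']$, starting from $t_0=0$ and $I_0=[0,R]$, with two properties.

- All $x^\xi$ with $\xi\in I_i$ solve the loop on $[0,t_i)$ with the same $y$ and $u$, and with noise bounded by $\bar\nu$.
- For $w=2^iR$ and $z=x^{\xi_i'}-x^{\xi_i}$, we have $z_{k+1}(t_i)=w$ and $V_w(z(t_i))\le(k+1)\Delta$.

Given these, continue with $y=x_1^{\xi_i}$ until $z_{k+1}$ has doubled $k+1$ times. Call that time $t_{i+1}$. The solution $x^{\xi_i}$ exists by assumption, and the others exist because their components $x_{k+1}$ stay bounded. By Step 1, $t_{i+1}-t_i\le S(w)$ and $z_1\le2(k+1)\Delta\le\bar\nu$. Since the solutions are ordered, the first property persists.

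At $t_{i+1}$, the identity $S(2w)=2S(2^{k+1}w)$ gives

$$V_{2w}(z)\le2^{k-1}V_{2^{k+1}w}(z)\le2^k(k+1)\Delta.$$

Cut $I_i$ into $2^k$ intervals, across each of which $x_{k+1}^\xi(t_{i+1})$ increases by $2w$. Since $V_{2w}$ is linear, one of them has $V_{2w}\le(k+1)\Delta$. Take it as $I_{i+1}$.

*Step 3: contradiction.* The times $t_i$ converge to some $t_\infty\le\sum_iS(2^iR)<\infty$. For $\xi\in I=\bigcap I_i$, extend the corresponding noise by zero from $t_\infty$ on. By assumption, $x^\xi$ exists and $u$ is integrable on $[0,t_\infty]$. By continuous dependence and compactness, the solutions $x^\xi$ under this input are uniformly bounded on $[0,t_\infty]$ for $\xi$ in a neighborhood of $I$. This neighborhood contains $I_i$ for large $i$, which contradicts $z_{k+1}(t_i)=2^iR$. ∎

For $p=n/k$, condition (16) does not involve $R$. Theorems 1 and 4 then show that exact knowledge of this plant raises the tolerable noise by at most a factor depending on $n$ and $k$. For $p>n/k$, no controller can confine the solutions from a ball about the origin whose radius exceeds a constant times $\bar\nu^{-(n-k)/(pk-n)}$.

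## V. Examples

Both models simulated in [1] have critical growth, with $n=2$ and $k=1$. The following conclusions are analytical and assume that the input is not saturated.

### A. Example 1: Underwater Vehicle

The yaw model is $\ddot\vartheta+\alpha\dot\vartheta|\dot\vartheta|=u$. Suppose that the hydrodynamic torque is known only through (14), so that it may have either sign and may act with a delay. Since $\Gamma^2=8$, Theorem 1 gives global boundedness when

$$\bar\nu<\frac1{8a}.$$

By Theorem 3, this level cannot be raised if $b$ is arbitrary. For $a=1$ it equals $0.125$, while the simulation in [1] uses $0.01$. For the known destabilizing coefficient $\alpha=-a$, Theorems 1 and 4 place the threshold between $1/(8a)$ and $32/a$.

The factor $8$ cannot be read off from the best differentiator. Under $|d|\le M$, the least worst-case velocity error is $2\sqrt{\bar\nu M}$ [8], which would suggest the condition $4a\bar\nu<1$. The difference quotient that attains this error has the kernel $(1-t/T)_+$. Its integral is not zero, so a constant torque biases the estimate, and a controller that nulls the estimate lets the heading drift. Cancelling the integral by a long negative tail doubles $\|E\|_1$. The error bound becomes $MT+2\bar\nu/T$, whose minimum is $2\sqrt{2\bar\nu M}$.

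### B. Example 2: Connected Inverted Pendulums

Each pendulum in the model of [1] contains a term $0.2\sin(x_1)x_2^2$, so $a=0.2$. The remaining uncontrolled terms are linear in the two angles, which (10) bounds independently of $\lambda$. The proof of Theorem 1(iii) therefore applies to both subsystems at once. Two decentralized controllers (9) keep the state bounded from any prescribed bounded set whenever $\bar\nu<5/8$. The simulation in [1] uses $0.02$. For this particular model, only sufficiency is claimed.

## VI. Conclusions

For an integrator chain with the uncertainty (3), output feedback can keep the state bounded if and only if $\Gamma^na^k\bar\nu^{n-k}<1$. Below this threshold, a bank of high-gain observers with finitely many restarts succeeds from every initial condition. At or above it, every deterministic causal controller fails from every initial condition. Within linear time-invariant designs, the order must grow as the threshold is approached.

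The exact constant remains open for memoryless uncertainties, and for uncertainties that are critical in several derivatives at once.
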